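# Strong-Weak Nonlinear Bilevel Problems with a Gaussian Lower Level: A Smoothness Threshold for the Existence of Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** A strong-weak bilevel problem with a smooth nonconvex lower level may have no solution, and this failure can survive all $C^2$-small perturbations. We add to the follower's objective a Gaussian field of Matérn type, with smoothness $\nu$ and arbitrarily small amplitude. The variables are finite dimensional, the leader's set is compact, and the follower is unconstrained, with a $C^2$ objective of at least linear growth. The leader's cost is $C^1$, with a nowhere vanishing gradient in the follower's variable. For $1<\nu<2$, we prove that the perturbed problem almost surely has a unique solution, the same for all cooperation indices. No convexity is required. If the leader's set is convex and is not a point, two further results hold. For $1<\nu<2$, the lower level solution map almost surely fails to be lower semicontinuous on a dense set. For $\nu>2$ and every cooperation index below one, the problem has no solution with positive probability. The cases $\nu\le 1$ and $\nu=2$ are not treated.

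**Keywords** Bilevel optimization · Existence of solutions · Marginal functions · Gaussian fields · Well-posedness

**Mathematics Subject Classification (2020)** Primary: 91A65 · 90C31; Secondary: 60G15 · 49K40

## 1 Introduction

Let $A\subset\mathbb R^n$ be compact and $B\subset\mathbb R^m$ be closed, both nonempty, and put $d=n+m$. The subject of this paper is the strong-weak Stackelberg problem

$$(S):\quad \min_{x\in A}\ u(x),\qquad u(x)=\inf_{y\in\mathcal M(x)}\ \sup_{z\in\mathcal M(x)}F(x,y,z),$$

in which $\mathcal M(x)$ denotes the set of global solutions of

$$\mathcal P(x):\quad \min_{z\in B}f(x,z).$$

We say that there is a *tie* at $x$ if $\mathcal M(x)$ has more than one element. The model is due to Aboussoror and Loridan [2]. Its main instance is the following.

*Example 1* (Partial cooperation) Let $G(x,z)$ be the leader's cost, let $\alpha\in[0,1]$ be a cooperation index, and put

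$$F(x,y,z)=\alpha G(x,y)+(1-\alpha)G(x,z).\tag{1}$$

The index $\alpha=1$ gives the strong (optimistic) problem, and $\alpha=0$ gives the weak (pessimistic) one.

Continuity and compactness make the strong problem solvable. They do not suffice when $\alpha<1$ [1, 10].

*Example 2* Take $A=[-1,1]$, $B=\mathbb R$, $F$ as in (1), and

$$f(x,z)=(z^2-1)^2-xz,\qquad G(x,z)=z-x.$$

For $x<0$ the follower has a single response $z(x)<-1$, with $0<z'(x)<1/8$. Hence $u$ decreases strictly to $-1$ as $x\uparrow0$. On the other hand, $u(0)=1-2\alpha$ and $u>0$ on $]0,1]$. Thus $(S)$ has no solution when $\alpha<1$.

Several ways around this difficulty are known. Linear problems are treated in [3, 17]. For nonlinear problems, the standard hypothesis is the lower semicontinuity of $\mathcal M(\cdot)$; see [12]. Aboussoror, Adly and Saissi [1], whose work is our starting point, replace it by a common-solution assumption: for every $(x,y)$, some minimizer of $f(x,\cdot)$ must maximize $F(x,y,\cdot)$ over $B$. Neither hypothesis holds in Example 2.

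Perturbations have also been studied. The generic variational principles of Gaumont, Kamburova and Revalski [7] perturb the leader's objective and assume that the inner constraint multifunction is continuous. For generic finite games, von Stengel and Zamir [16] show that the strong and weak values coincide, but the weak value need not be attained. In Example 2, no uniformly small continuous perturbation of $f$ removes the jump of $\mathcal M(\cdot)$, and no $C^2$-small one creates a solution (Example 3).

Our goal is to show that a slightly rougher random perturbation does create one. We take

$$f=f_0+\xi,$$

where $f_0$ is a $C^2$ function of at least linear growth in $z$, and $\xi$ is a Gaussian field of Matérn type on $\mathbb R^d$ with smoothness $\nu>1$. Both players know the realization of $\xi$, so no expectation smooths the leader's objective. Suppose that $B=\mathbb R^m$, that $F$ is continuous, and that $F(x,z,z)$ is $C^1$ with a nowhere vanishing gradient in $z$. We prove the following.

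- If $1<\nu<2$, then almost surely $(S)$ has a unique solution, and every minimizing sequence converges to it (Theorem 2).
- If $\nu>2$, $A$ is convex and not a point, and $F$ has the form (1) with $\alpha<1$, then $(S)$ has no solution with positive probability, whatever $f_0$ is (Theorem 3).

For an arbitrary closed set $B$, the first conclusion holds almost surely on the event that an associated strong problem has a nonstationary solution (Definition 2).

Existence does not come from improved continuity. In the setting above, with $1<\nu<2$ and $A$ convex and not a point, $\mathcal M(\cdot)$ almost surely fails to be lower semicontinuous on a dense set (Proposition 3). What happens is that the leader's optimum avoids all the ties. To prove this, we suppose that there is a tie at the optimum. We dig a well of depth $r^\nu$ in $f$, at distance $r$ in a direction that the leader prefers, and we slightly lower $f$ on a fixed neighborhood. This turns the exact tie into a near tie, and for many small $r$ it changes probabilities by a bounded factor only. Near ties have vanishing probability, so exact ties have probability zero.

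Several ingredients have antecedents. Counting local modifications is the finite-energy method of percolation theory [6]. The union bound in Lemma 1 is of the kind used for thick points of Gaussian fields [8], and Lemma 2 is a form of Struwe's monotonicity trick [15]. One-dimensional relatives of our results are Millar's study of the minimum of a process with jumps [11] and Sinai's dense shocks in the Burgers equation [13].

Section 2 collects the results on the random lower level problem. Section 3 proves the absence of ties at the optimum, deduces the existence theorem, and establishes the threshold.

## 2 The Lower Level Problem: Basic Results

Points of $\mathbb R^d$ are written $w=(x,z)$, and $\mathbb B(w,r)$ is a closed Euclidean ball. Our assumptions on $f=f_0+\xi$ are as follows.

- (2.1) $f_0\in C^2(\mathbb R^d)$, and $f_0(x,z)\ge c|z|-1/c$ on $A\times B$ for some $c>0$.
- (2.2) $\xi$ is a real centered stationary Gaussian field on $\mathbb R^d$, with covariance $\int e^{i\langle\omega,w-w'\rangle}\mu(\omega)\,d\omega$. For some $\nu>1$ and $c_0\ge1$,
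$$c_0^{-1}(1+|\omega|)^{-2\nu-d}\le\mu(\omega)\le c_0(1+|\omega|)^{-2\nu-d}.$$
- (2.3) $\nu<2$.

Assumption (2.2) holds for the Matérn field of smoothness $\nu$, with any positive amplitude and any correlation length [14].

*Remark 1* We use the following standard facts; see [4, 5].

1) A supremum $Z$ of countably many centered jointly Gaussian variables, with variances at most $s^2$ and $\mathbb EZ<\infty$, satisfies the Borell–TIS inequality $\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2s^2)}$.

2) Under (2.2), $\xi$ has $C^1$ paths, and it has $C^2$ paths if $\nu>2$. By stationarity, 1) and the Borel–Cantelli lemma, $\max_{x\in A}|\xi(x,z)|=o(|z|)$ almost surely.

3) Write a real function $k\in C_c^\infty(\mathbb R^d)$ as $k(w)=\int e^{i\langle\omega,w\rangle}\hat k(\omega)\,d\omega$. There is a centered Gaussian variable $I(k)$ in the closed linear span of $\xi$, depending linearly on $k$, such that $\mathbb E[I(k)\xi(w)]=k(w)$. One has $\mathbb E[I(k)I(k')]=\int\hat k\,\overline{\hat k'}\,\mu^{-1}d\omega$. With $\|k\|_H^2=\mathbb EI(k)^2$, the Cameron–Martin formula states that, for measurable $\Phi\ge0$,
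$$\mathbb E\big[\Phi(f-k)\,e^{I(k)-\|k\|_H^2/2}\big]=\mathbb E\,\Phi(f).\tag{2}$$
In particular, the laws of $f$ and $f-k$ have the same null sets.

Let $\mathcal X$ be the set of $g\in C^1(\mathbb R^d)$ whose sublevel sets in $A\times B$ are compact. It is a Borel subset of $C^1(\mathbb R^d)$, it is stable under addition of elements of $C_c^\infty$, and it contains $f$ almost surely. For $g\in\mathcal X$, put

$$\mathcal M_g(x)=\operatorname*{Argmin}_{z\in B}g(x,z),\qquad \Gamma_g=\{(x,z):x\in A,\ z\in\mathcal M_g(x)\}.$$

These sets are nonempty and compact.

*Remark 2* The set $\{(g,w):w\in\Gamma_g\}$ is closed in $\mathcal X\times\mathbb R^d$. The sets called *events* below are Boolean combinations of projections of Borel sets, hence universally measurable. For other sets we use the outer probability $\mathbb P^*$.

Put $r_j=2^{-j}$ for $j\ge1$. Given $\theta\in\,]0,1]$, consider the lattices $L_j=\theta r_jd^{-1/2}\mathbb Z^d$. Every point of $\mathbb R^d$ lies within $\theta r_j$ of $L_j$. The first lemma says that no point, even one chosen after seeing $\xi$, is exceptional at most scales.

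**Lemma 1** *For $j\ge1$ and $q\in L_j$, let $\mathcal Z_{j,q}$ be a countable symmetric family of centered variables, all these variables being jointly Gaussian. Put $Z_{j,q}=\sup\mathcal Z_{j,q}$. Assume that, for some $C,a>0$,*

$$\mathbb EZ_{j,q}\le C,\qquad |\mathbb E[XX']|\le C\,2^{-a|j-j'|}\quad(X\in\mathcal Z_{j,q},\ X'\in\mathcal Z_{j',q'}).$$

*Let $Q\subset\mathbb R^d$ be compact. Then there is a deterministic $K$ such that, almost surely, for all large $J$ and all $w\in Q$, at least $3J/4$ indices $j\le J$ satisfy*

$$\max\{Z_{j,q}:q\in L_j,\ |q-w|\le2r_j\}\le K.$$

*Proof* Call $(q_1,\dots,q_J)\in L_1\times\dots\times L_J$ a chain if some $w\in Q$ satisfies $|q_j-w|\le2r_j$ for all $j$. In a chain, $|q_{j+1}-q_j|\le6r_{j+1}$. Hence there are at most $C_1^J$ chains, where $C_1$ depends only on $Q$, $\theta$ and $d$.

For a fixed chain, $\sum_jZ_{j,q_j}$ has mean at most $CJ$. It is the supremum of the Gaussian variables $\sum_jX_j$ with $X_j\in\mathcal Z_{j,q_j}$, whose variances are at most $C_2J$. Therefore

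$$\mathbb P\Big(\sum_{j\le J}Z_{j,q_j}>(C+t)J\ \text{ for some chain}\Big)\le C_1^Je^{-t^2J/(2C_2)}.$$

For a large fixed $t$, this is summable in $J$. So almost surely, for large $J$, every chain has sum at most $(C+t)J$. Since $Z_{j,q}\ge0$, the constant $K=4(C+t)$ has the required property. □

**Proposition 1** *Assume (2.1)–(2.3), and let $Q\subset\mathbb R^d$ be compact. There is a deterministic $\kappa=\kappa(Q)\ge1$ such that, almost surely, for all large $J$ and all $w\in Q$, at least $3J/4$ indices $j\le J$ satisfy, with $g=f$,*

$$|\nabla g(w')-\nabla g(w)|\le\kappa\,r_j^{\nu-1}\qquad\forall w'\in\mathbb B(w,r_j).\tag{3}$$

*Proof* Take $\theta=1$. Let $\mathcal Z_{j,q}$ consist of the variables

$$\pm\, r_j^{1-\nu}\langle e,\nabla\xi(w')-\nabla\xi(q)\rangle,$$

where $(e,w')$ runs over a countable dense subset of $\{|e|=1\}\times\mathbb B(q,2r_j)$. Put $2a=\min(\nu-1,2-\nu)$. In the spectral representation of $\xi$, the integrand of such a variable has modulus at most

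$$2r_j^{1-\nu}|\omega|\min(1,r_j|\omega|)\le2|\omega|^\nu e^{-2a|\ln(r_j|\omega|)|}.$$

Since $\mu(\omega)\le c_0|\omega|^{-2\nu-d}$, polar coordinates give

$$|\mathbb E[XX']|\le C\int_0^\infty e^{-2a|\ln(r_j\rho)|-2a|\ln(r_{j'}\rho)|}\,\frac{d\rho}\rho\le C'\,2^{-a|j-j'|}.$$

The same computation gives $\mathbb E|\nabla\xi(w')-\nabla\xi(w'')|^2\le C|w'-w''|^{2(\nu-1)}$. After rescaling $\mathbb B(q,2r_j)$ to unit size, Dudley's entropy bound [4] yields $\sup_{j,q}\mathbb EZ_{j,q}<\infty$. Thus Lemma 1 applies.

If $q\in L_j$ is within $r_j$ of $w$, then $|\nabla\xi(w')-\nabla\xi(w)|\le2Z_{j,q}r_j^{\nu-1}$ on $\mathbb B(w,r_j)$. As $\nabla f_0$ is Lipschitz on bounded sets and $r_j\le r_j^{\nu-1}$, the result follows. □

**Definition 1** Fix $Q$ and $\kappa=\kappa(Q)$. An index $j$ is *ordinary* for $(g,w)\in\mathcal X\times Q$ if (3) holds.

We now introduce the modifications of the follower's objective. Given $\theta$, functions $\psi,h\in C_c^\infty(\mathbb R^d)$ and a sequence $s_j\to0$, put

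$$\psi_{j,q}(w)=r_j^\nu\,\psi\Big(\frac{w-q}{\theta r_j}\Big),\qquad k_{j,q}=s_jh+\psi_{j,q}\qquad(q\in L_j).$$

The next inequality is our main tool. The place $q$ of the modification may depend on the objective, provided that it can be approximately recovered from the modified objective.

**Proposition 2** *Assume (2.1)–(2.3), and fix $Q,\theta,\psi,h,(s_j)$. There is a constant $C$ with the following property. Let $\mathcal E\subset\mathcal X$, let $\mathcal N\subset\mathcal X$ be an event, and let $\mathcal L:\mathcal X\rightrightarrows\mathbb R^d$ have a Borel graph. Suppose that for each $g\in\mathcal E$ there is $w\in Q$ such that, for every sufficiently large $j$ ordinary for $(g,w)$, some $q\in L_j\cap\mathbb B(w,2r_j)$ satisfies*

$$g-k_{j,q}\in\mathcal N\qquad\text{and}\qquad\emptyset\ne\mathcal L(g-k_{j,q})\subset\mathbb B(q,r_j).\tag{4}$$

*Then $\mathbb P^*(f\in\mathcal E)\le C\,\mathbb P(f\in\mathcal N)$.*

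Here "sufficiently large" may depend on $g$.

*Proof* Put $\mathcal N_{j,q}=\{g\in\mathcal N:\emptyset\ne\mathcal L(g)\subset\mathbb B(q,r_j)\}$. For fixed $j$, a function $g$ belongs to at most $C_0=C_0(\theta,d)$ of these events. Define

$$T_j=\sum_{q\in L_j}\mathbf 1_{\mathcal N_{j,q}}(f-k_{j,q})\,e^{I(k_{j,q})-\|k_{j,q}\|_H^2/2}.$$

By (2),

$$\mathbb ET_j=\sum_{q\in L_j}\mathbb P(f\in\mathcal N_{j,q})\le C_0\,\mathbb P(f\in\mathcal N).\tag{5}$$

We next bound the exponential factors from below. We have $|\hat\psi_{j,q}(\omega)|=\theta^dr_j^{\nu+d}|\hat\psi(\theta r_j\omega)|$. Hence, for $j'\ge j$ and all $q,q'$,

$$|\mathbb E[I(\psi_{j,q})I(\psi_{j',q'})]|\le C_1(r_jr_{j'})^{\nu+d}\int|\hat\psi(\theta r_j\omega)|(1+|\omega|)^{2\nu+d}d\omega\le C_2\Big(\frac{r_{j'}}{r_j}\Big)^{\nu+d}.$$

So Lemma 1 applies to $\mathcal Z_{j,q}=\{\pm I(\psi_{j,q})\}$ and provides a constant $K$. Moreover, almost surely, for large $j$ we have $|s_jI(h)|\le1$ and $\|k_{j,q}\|_H\le1+\sqrt{C_2}$.

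Discard the null sets of these statements and of Proposition 1. Suppose that $f\in\mathcal E$, with associated point $w$. For large $J$, at least $J/2$ indices $j\le J$ are ordinary for $(f,w)$ and also satisfy $|I(\psi_{j,q})|\le K$ for all $q\in L_j\cap\mathbb B(w,2r_j)$. By (4), all but finitely many of these indices satisfy

$$T_j\ge c_1:=\exp\big(-K-1-\tfrac12(1+\sqrt{C_2})^2\big).$$

Thus $\liminf_JJ^{-1}\sum_{j\le J}T_j\ge c_1/2$. Fatou's lemma and (5) give the result with $C=2C_0/c_1$. □

As a first application, we show that the classical existence argument is unavailable.

**Proposition 3** *Assume (2.1)–(2.3). Let $B=\mathbb R^m$, and let $A$ be convex with at least two points. Then, almost surely, the points at which $\mathcal M(\cdot)$ is not lower semicontinuous are dense in $A$.*

*Proof* Let $A_0$ be a countable dense subset of $A$. A continuous Gaussian process on a $\sigma$-compact metric space whose increments between distinct points have nonzero variance almost surely has at most one minimizer [9, Lemma 2.6]. Hence $\mathcal M$ is almost surely single-valued on $A_0$, and it is then not lower semicontinuous at any tie. It therefore suffices to show that a fixed nondegenerate segment $\Sigma\subset A$ almost surely contains a tie.

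Let $x$ be an endpoint of $\Sigma$, and let $Q$ be compact. Put

$$\Theta(g)=\sup_{x'\in\Sigma}\operatorname{diam}\mathcal M_g(x'),\qquad\mathcal L(g)=\{x\}\times\mathcal M_g(x),$$

$$\mathcal E=\{g:\Theta(g)=0,\ \mathcal L(g)\subset Q\},\qquad\mathcal N_\eta=\{g:0<\Theta(g)\le\eta\}.$$

Take $\theta=1/8$ and $h=0$. Let $P=\{(a,b)\in\mathbb R^n\times\mathbb R^m:|a|<2,\ |b|<2\}$. Choose $\psi\in C_c^\infty$ such that

- $\psi=\kappa$ on $\{|a|\le1,\ |b|\le1\}$, and $\psi\le0$ outside $P$;
- $\psi=-\kappa$ on $R=\{|a|\le5,\ |b|\le2\}\setminus P$;
- $\psi=0$ where $|b|\ge3$.

Let $g\in\mathcal E$ and $\mathcal L(g)=\{w\}$, and let $j$ be large and ordinary for $(g,w)$. Put $\delta=\theta r_j$, choose $q\in L_j$ within $\delta$ of $w$, and set $g'=g-\psi_{j,q}$. We describe a point $w'$ by its coordinates $(a,b)=(w'-q)/\delta$.

Since $g'(w)<g(w)$, the function $\psi_{j,q}$ is positive on $\mathcal L(g')$. So the points of $\mathcal L(g')$ have coordinates in $P$, and they lie in $\mathbb B(q,r_j)$.

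No point of $\Gamma_{g'}$ has coordinates in $R$. Indeed, $\nabla_zg(w)=0$, so (3) gives $|\nabla_zg|\le\kappa r_j^{\nu-1}$ where $|a|\le5$ and $|b|\le3$. Moving $z$ from a point of $R$ to $|b|=3$ changes $g'$ by at most $3\delta\kappa r_j^{\nu-1}-\kappa r_j^\nu<0$.

Let $x''\in\Sigma$ be at distance $4\delta$ from $x$. The minimizers of $g'$ satisfy $|b|<2$ over $x$, $|b|>2$ over $x''$, and $|b|\ne2$ over all of $[x,x'']$. Since $\Gamma_{g'}$ is compact and the segment is connected, some point of the segment carries minimizers of both kinds. Hence $\Theta(g')>0$. As $g'\to g$ uniformly when $j\to\infty$, compactness gives $\Theta(g')\to0$.

Proposition 2 now yields $\mathbb P^*(f\in\mathcal E)\le C\,\mathbb P(f\in\mathcal N_\eta)$, with $C$ independent of $\eta>0$. The events $\mathcal N_\eta$ decrease to the empty set as $\eta\downarrow0$, so $\mathbb P^*(f\in\mathcal E)=0$. Let $Q$ exhaust $\mathbb R^d$. □

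## 3 The First Level Problem: Existence of Solutions

Put $G(x,z)=F(x,z,z)$, which agrees with the notation in (1). We shall use the following assumptions.

- (3.1) $F$ is continuous on $\mathbb R^n\times\mathbb R^m\times\mathbb R^m$, and $G\in C^1(\mathbb R^d)$.
- (3.2) $B=\mathbb R^m$, and $\nabla_zG$ does not vanish on $A\times\mathbb R^m$.
- (3.3) $A$ is convex with at least two points, and $F$ has the form (1) with $0\le\alpha<1$.

The gradient condition holds, for instance, when $G(x,z)=G_0(x)+\langle\ell(x),z\rangle$ with $\ell(x)\ne0$ on $A$. Assumption (3.3) is needed only for nonexistence.

### 3.1 The Auxiliary Strong Problem: Absence of Ties

We first study the problem

$$(S^\circ):\quad\min_{w\in\Gamma_f}G(w).$$

It has solutions because $\Gamma_f$ is compact.

**Definition 2** A point $(x,y)\in A\times B$ is *nonstationary* if there is a unit vector $e\in\mathbb R^m$ such that $y+te\in B$ for all small $|t|$ and $\langle\nabla_zG(x,y),e\rangle<0$.

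Under (3.2), every point is nonstationary.

A *box* is a product of nondegenerate compact intervals with rational endpoints. For a box $W\subset\mathbb R^d$ and $g\in\mathcal X$, put

$$V_W(g)=\min_{\Gamma_g\cap W}G,\qquad\mathcal O_W(g)=\operatorname*{Argmin}_{\Gamma_g\cap W}G,$$

with $\min\emptyset=+\infty$. The function $V_W$ is lower semicontinuous, so $\mathcal O_W$ has a Borel graph.

We say that $h\in C_c^\infty(\mathbb R^d)$ *favors* $W$ if it attains its maximum at every point of $W$. The zero function is allowed. If $h$ favors $W$, then

$$\Gamma_g\cap W\subset\Gamma_{g-sh}\qquad\forall s\ge0.\tag{6}$$

**Lemma 2** *Assume (2.1), (2.2) and (3.1), and let $h$ favor $W$. Almost surely, if $V_W(f)<\infty$, there is $\Lambda<\infty$ such that $g=f$ satisfies*

$$V_W(g-sh)\ge V_W(g)-\Lambda s\qquad\text{for all small }s>0.\tag{7}$$

*Proof* By (6), the function $t\mapsto V_W(g-th)$ is nonincreasing. Let $\mathcal C$ be the set of $g$ such that $V_W(g)<\infty$ and (7) fails for every $\Lambda$. By monotonicity it suffices to test rational $s$, so $\mathcal C$ is Borel.

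A monotone function is differentiable almost everywhere on the interval where it is finite. Hence $\{t:g-th\in\mathcal C\}$ is Lebesgue null for each $g$. By Fubini's theorem, $\mathbb P(f-th\in\mathcal C)=0$ for some $t$. Then (2) gives $\mathbb P(f\in\mathcal C)=0$. □

The next lemma is deterministic. Fix a box $W$, a function $h$ favoring $W$, and a compact set $Q\supset W$. Let $\Lambda\ge1$ be a Lipschitz constant of $G$ on $W$. Fix $\varphi\in C_c^\infty(\mathbb R^d)$ with $0\le\varphi\le1$, equal to $1$ on $\mathbb B(0,1)$ and supported in $\mathbb B(0,2)$. Define $k_{j,q}$ by the choices

$$\theta=\frac1{11\Lambda^3},\qquad\psi=(\kappa+1)\varphi,\qquad\delta_j=\theta r_j,\qquad s_j=7\Lambda\delta_j.\tag{8}$$

**Lemma 3** *Assume (3.1). Let $g\in\mathcal X$ satisfy (7). Let $w=(x,y)\in\mathcal O_W(g)\cap\operatorname{int}W$ be nonstationary, with a direction $e$ such that $\langle\nabla_zG(w),e\rangle<-1/\Lambda$. Put $p_j=(x,y+r_je)$. Then, for every sufficiently large $j$ ordinary for $(g,w)$, there is $q\in L_j\cap\mathbb B(w,2r_j)$ such that $g'=g-k_{j,q}$ satisfies $V_W(g')<V_W(g)$ and*

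$$\emptyset\ne\mathcal O_W(g')\subset\mathbb B(q,2\delta_j)\subset\mathbb B(p_j,3\delta_j)\subset W.\tag{9}$$

*Proof* We drop the index $j$ from $r_j,\delta_j,s_j,p_j$. Choose $q\in L_j$ within $\delta$ of $p$. For large $j$, we have $p\in A\times B$, $\mathbb B(p,3\delta)\subset W$ and

$$G(p)\le G(w)-r/\Lambda=V_W(g)-11\Lambda^2\delta.$$

Put $g_1=g-sh$. By (6), $w\in\Gamma_{g_1}$. Since $y$ minimizes $g(x,\cdot)$ on $B$ and both $e$ and $-e$ are feasible directions, $\langle\nabla_zg(w),e\rangle=0$. Then (3) gives $g(p)\le g(w)+\kappa r^\nu$. As $h(p)=h(w)$, it follows that

$$g'(p)=g_1(p)-(\kappa+1)r^\nu<g_1(w)=\min_{z\in B}g_1(x,z).$$

Hence every $z\in\mathcal M_{g'}(x)$ satisfies $\psi_{j,q}(x,z)>0$, and so $(x,z)\in\mathbb B(q,2\delta)$. Using (7), we obtain

$$V_W(g')\le G(p)+3\Lambda\delta\le V_W(g)-8\Lambda^2\delta<V_W(g)-\Lambda s\le V_W(g_1).$$

Now $g'\le g_1$, with equality outside $\mathbb B(q,2\delta)$. So a point of $\Gamma_{g'}\cap W$ outside this ball belongs to $\Gamma_{g_1}$, and its cost is at least $V_W(g_1)>V_W(g')$. This proves (9). □

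**Theorem 1** *Assume (2.1)–(2.3) and (3.1). Almost surely, every nonstationary local solution $(x,y)$ of $(S^\circ)$ satisfies $\mathcal M(x)=\{y\}$.*

*Proof* Fix a box $W\subset\mathbb R^d$ and a box $D\subset\mathbb R^m$ that meets $B$ and is disjoint from the projection of $W$ on $\mathbb R^m$. Fix $h\in C_c^\infty$ with $0\le h\le1$, equal to $1$ on $W$ and to $0$ on $\mathbb R^n\times D$. Fix a compact convex set $Q\supset W\cup(A\times D)$ and an integer $\Lambda\ge1$ that is a Lipschitz constant of $G$ on $W$. We use the choices (8).

Let $\mathcal E$ be the set of $g\in\mathcal X$ such that $|\nabla g|\le\Lambda$ on $Q$ and the hypotheses of Lemma 3 hold at some $w=(x,y)$ with $\mathcal M_g(x)\cap D\ne\emptyset$. We claim that $\mathbb P^*(f\in\mathcal E)=0$.

Consider the continuous nonnegative function on $A$

$$\Delta_g(x')=\min_{z\in B\cap D}g(x',z)-\min_{z\in B}g(x',z),$$

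and the events

$$\mathcal N_\eta=\Big\{g:\ 0<\min_{(x',z')\in\mathcal O_W(g)}\Delta_g(x')\le\eta\Big\}.$$

Let $g\in\mathcal E$, and let $j$, $q$ and $g'$ be as in Lemma 3. Let $(x',z')\in\mathcal O_W(g')$. By (9), $|x'-x|\le3\delta_j$, and $k_{j,q}$ vanishes on $A\times D$. Thus, for $z\in B\cap D$,

$$g'(x',z)=g(x',z)\ge g(x,z)-3\Lambda\delta_j\ge g(w)-3\Lambda\delta_j.$$

On the other hand, $(x',y)\in W$ for large $j$, so

$$g'(x',y)\le g(x',y)-s_j\le g(w)-4\Lambda\delta_j.$$

Hence $\Delta_{g'}(x')\ge\Lambda\delta_j>0$. We also have

$$\Delta_{g'}(x')\le\Delta_g(x')+2\|k_{j,q}\|_\infty,$$

and the right-hand side tends to $\Delta_g(x)=0$ as $j\to\infty$.

So, for each $\eta>0$, condition (4) holds with $\mathcal N=\mathcal N_\eta$ and $\mathcal L=\mathcal O_W$. Proposition 2 gives $\mathbb P^*(f\in\mathcal E)\le C\,\mathbb P(f\in\mathcal N_\eta)$, with $C$ independent of $\eta$. Since $\mathcal N_\eta$ decreases to the empty set as $\eta\downarrow0$, the claim follows.

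Finally, suppose that $w=(x,y)$ is a nonstationary local solution of $(S^\circ)$ and that $y'\in\mathcal M(x)\setminus\{y\}$. We can choose $W$ and $D$ as above with $w\in\mathcal O_W(f)\cap\operatorname{int}W$ and $y'\in D$. Outside the null set of Lemma 2, $f$ belongs to the corresponding set $\mathcal E$ for all large $\Lambda$. There are only countably many triples $(W,D,\Lambda)$, so this situation has probability zero. □

The same modification gives uniqueness.

**Proposition 4** *Assume (2.1)–(2.3) and (3.1). Almost surely, if $(S^\circ)$ has a nonstationary solution, then it has no other solution.*

*Proof* Fix boxes $W,W'\subset\mathbb R^d$ whose projections on $\mathbb R^n$ are disjoint. Take $h=0$, $Q=W$ and an integer $\Lambda$ as in (8). Let $\mathcal E$ be the set of $g$ that satisfy $V_W(g)=V_{W'}(g)$ and the hypotheses of Lemma 3 at some point $w$. Put

$$\mathcal N_\eta=\{g:V_W(g)<V_{W'}(g)\le V_W(g)+\eta\}.$$

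Let $g\in\mathcal E$, and let $g'$ be given by Lemma 3. The function $g'-g$ is supported in $W$, so $V_{W'}(g')=V_{W'}(g)$. Moreover $V_W(g')<V_W(g)$, and (9) shows that $V_W(g')\to G(w)=V_W(g)$ as $j\to\infty$. Thus (4) holds with $\mathcal N=\mathcal N_\eta$ and $\mathcal L=\mathcal O_W$. Letting $\eta\downarrow0$ in Proposition 2 gives $\mathbb P^*(f\in\mathcal E)=0$.

Now let $w\ne w'$ be solutions of $(S^\circ)$, with $w$ nonstationary. Outside the null set of Theorem 1, their $x$-components differ. Then $f$ belongs to one of the countably many sets $\mathcal E$. □

### 3.2 Existence of Solutions to Problem (S)

We come to the main result.

**Theorem 2** *Assume (2.1)–(2.3), (3.1) and (3.2). Then, almost surely, the following hold.*

- *i) Problem $(S)$ has a unique solution $x^*$.*
- *ii) $\mathcal M(x^*)$ is a singleton $\{y^*\}$, and $(x^*,y^*)$ is the unique solution of $(S^\circ)$.*
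- *iii) Every minimizing sequence of $(S)$ converges to $x^*$.*

*Without (3.2), these conclusions hold almost surely on the event that $(S^\circ)$ has a nonstationary solution.*

*Proof* It suffices to prove the last statement. Let $(x^*,y^*)$ be a nonstationary solution of $(S^\circ)$, and put $V=G(x^*,y^*)$. By Theorem 1 and Proposition 4, almost surely $\mathcal M(x^*)=\{y^*\}$ and $(S^\circ)$ has no other solution.

Choosing $z=y$ in the definition of $u$, we get, for every $x\in A$,

$$u(x)\ge\min_{y\in\mathcal M(x)}G(x,y)\ge V=F(x^*,y^*,y^*)=u(x^*).$$

Thus $x^*$ solves $(S)$.

Let $u(x_k)\to V$, and choose $y_k\in\mathcal M(x_k)$ with $G(x_k,y_k)\le u(x_k)$. The sequence $(x_k,y_k)$ lies in the compact set $\Gamma_f$, and each of its accumulation points solves $(S^\circ)$. Hence $x_k\to x^*$. This proves iii), and also the uniqueness in i). □

*Remark 3*

1) The point $x^*$ and the exceptional null set depend on $F$ only through $G$. In Example 1, the same $x^*$ therefore solves the weak problem, the strong problem and every intermediate one.

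2) The regularized problem $(S_\epsilon)$ of [1] minimizes the function $u_\epsilon$ obtained from $u$ by letting $z$ range over the closure of the set of strict $\epsilon$-solutions of $\mathcal P(x)$. We have $u_\epsilon\ge u$, and ii) gives $u_\epsilon(x^*)\to u(x^*)$ as $\epsilon\downarrow0$. By iii), any choice of solutions of $(S_\epsilon)$ converges to $x^*$. The common-solution assumption of [1] is not needed.

### 3.3 Smoother Perturbations: Nonexistence of Solutions

We now show that the bound $2$ in (2.3) cannot be raised, for any data satisfying the remaining assumptions and (3.3).

**Theorem 3** *Assume (2.1), (2.2) with $\nu>2$, and (3.1)–(3.3). Then, with positive probability, $(S)$ has no solution.*

*Proof* We build a follower with two wells, show that $f$ is close to it with positive probability, and show that every such $f$ gives an unsolvable problem.

*Construction.* Put $y_1=0$. Let $x_1$ minimize $G(\cdot,y_1)$ on $A$, with minimal value $V_1$. By (3.2), there are $y_0\in\mathbb R^m$ and $\gamma>0$ such that $G(x_1,y_0)=V_1-\gamma$. Put $\tau=(1-\alpha)\gamma/2$. Choose $\beta>0$ so small that the balls $D_i=\mathbb B(y_i,2\beta)$, $i=0,1$, are disjoint and

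$$G>V_1-\tau\ \text{ on }A\times D_1,\qquad|G-(V_1-\gamma)|<\tau\ \text{ on }\mathbb B(x_1,2\beta)\times D_0.\tag{10}$$

Fix $x_2\in A\setminus\{x_1\}$. Since $\nabla_zG(x_1,y_0)\ne0$, there is a smooth map $\zeta:\mathbb R^n\to\mathbb B(y_0,\beta)$ with $\zeta(x_1)=y_0$ such that

$$\big\langle\nabla[G(\cdot,\zeta(\cdot))](x),\,x_2-x\big\rangle<0\tag{11}$$

at $x=x_1$. Choose $\rho\in\,]0,\beta[$ such that (11) holds on $\mathbb B(x_1,2\rho)$. Put

$$P_0(x,z)=|z-\zeta(x)|^2+|x-x_1|^2-\rho^2,\qquad P_1(x,z)=|z-y_1|^2.$$

Each $P_i$ is positive on $A\times\partial D_i$. By (2.1) and a partition of unity, there is $g_0\in C^2(\mathbb R^d)$ such that

- $g_0=P_i$ near $A\times D_i$, for $i=0,1$;
- $g_0=f_0$ outside a compact set;
- $g_0(x,z)\ge c'(1+|z|)$ for $x\in A$ and $z\notin D_0\cup D_1$, with some $c'>0$.

*Positive probability.* Consider the seminorm

$$\|g\|=\|g\|_{C^2(A\times(D_0\cup D_1))}+\sup_{A\times\mathbb R^m}\frac{|g(x,z)|}{1+|z|}.$$

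By Remark 1, $\xi$ takes values in a space that is separable for this seminorm. So, for each $\eta>0$, some ball of radius $\eta/4$ has positive probability. If $\xi'$ is an independent copy of $\xi$, then $(\xi-\xi')/\sqrt2$ has the law of $\xi$. Hence $\mathbb P(\|\xi\|<\eta/2)>0$. By mollification, choose $k\in C_c^\infty$ with $\|g_0-f_0-k\|<\eta/2$. Then (2) gives $\mathbb P(\|f-g_0\|<\eta)>0$.

*Nonexistence.* Suppose that $\|f-g_0\|<\eta$, with $\eta$ small. For $x\in A$, the function $f(x,\cdot)$ is strongly convex on $D_i$ and has an interior minimizer $z_i(x)$ there. The two minimal values are within $\eta$ of $|x-x_1|^2-\rho^2$ and of $0$ respectively, while $f(x,\cdot)>\eta$ outside $D_0\cup D_1$. Therefore

$$\mathcal M(x)\subset\{z_0(x),z_1(x)\},\qquad\mathcal M(x_1)=\{z_0(x_1)\},$$

and $z_0(x)\in\mathcal M(x)$ only if $|x-x_1|\le2\rho$. By the implicit function theorem, $z_0$ is $C^1$-close to $\zeta$ on $A$. So (11) holds on $A\cap\mathbb B(x_1,2\rho)$ with $z_0$ in place of $\zeta$.

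Let $x\in A$. There are two cases.

- i) If $\mathcal M(x)=\{z_0(x)\}$, then $u=G(\cdot,z_0(\cdot))$ near $x$ in $A$. By (11), a small step towards $x_2$ lowers $u$.
- ii) If $z_1(x)\in\mathcal M(x)$, then (10) gives
$$u(x)>\alpha(V_1-\gamma-\tau)+(1-\alpha)(V_1-\tau)=V_1-\gamma+\tau>u(x_1).$$

In neither case does $x$ solve $(S)$. □

Theorems 2 and 3 together give the threshold.

**Corollary 1** *Assume (2.1), (2.2) and (3.1)–(3.3), with $\nu>1$ and $\nu\ne2$. Then $(S)$ has a solution almost surely if and only if $\nu<2$.*

The following example illustrates the two regimes.

*Example 3* Take the data of Example 2 with $\alpha<1$, and replace the follower's objective by $(z^2-1)^2-xz+\sigma\xi(x,z)$.

If $\xi$ is a Matérn field with $\nu=3/2$, Theorem 2 gives a unique solution almost surely, for each $\sigma>0$.

Now let $\xi$ be any $C^2$ function with $|\xi|\le C(1+|z|)$ on $A\times\mathbb R$. For small $\sigma$, the follower's responses lie on two $C^1$ branches, and the global minimum switches branch at a single point $x_\sigma$ near $0$. The function $u$ decreases strictly on $[-1,x_\sigma[$ to a limit close to $-1$. It jumps up at $x_\sigma$ and exceeds $-1/2$ on $]x_\sigma,1]$. So there is no solution. In particular, for a Matérn field with $\nu=5/2$, the probability that a solution exists tends to $0$ as $\sigma\downarrow0$.

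The last example shows that nonstationarity cannot be dropped from Theorem 2.

*Example 4* Let $A=[-\frac12,\frac12]$ and $B=[0,1]$. Let $F$ be given by (1) with $\alpha<1$, where

$$f_0(x,z)=xz+z(1-z),\qquad G(x,z)=x+2z.$$

With positive probability, $\xi$ is $C^1$-small on $A\times B$. In that case $\mathcal M(x)\subset\{0,1\}$, and $f(x,1)-f(x,0)$ increases strictly through zero at some $x_0$ near $0$. Hence

$$u(x)=\begin{cases}x+2&\text{if }x<x_0,\\ x_0+2(1-\alpha)&\text{if }x=x_0,\\ x&\text{if }x>x_0,\end{cases}$$

and $(S)$ has no solution. The solution $(x_0,0)$ of $(S^\circ)$ fails to be nonstationary, because $0$ is an endpoint of $B$.

## 4 Conclusion

For an unconstrained follower and a leader whose cost has no critical point in the follower's variable, a Gaussian perturbation of the lower level with smoothness $1<\nu<2$ makes the strong-weak problem almost surely well posed. This requires neither convexity nor any relation between the two objectives. Under (3.3), every smoothness $\nu>2$ leaves a positive probability of nonexistence. These statements concern the perturbed problem, and the unperturbed one may remain unsolvable.

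Two ranges are left open. For $\nu\le1$, the follower's objective is no longer Lipschitz in $x$, a property used in the proof of Theorem 1. For $\nu=2$, the decay of correlations between scales used in Proposition 1 is lost.

## References

1. Aboussoror, A., Adly, S., Saissi, F.E.: Strong-weak nonlinear bilevel problems: existence of solutions in a sequential setting. *Set-Valued Var. Anal.* **25**, 113–132 (2017)
2. Aboussoror, A., Loridan, P.: Strong-weak Stackelberg problems in finite dimensional spaces. *Serdica Math. J.* **21**, 151–170 (1995)
3. Aboussoror, A., Mansouri, A.: Weak linear bilevel programming problems: existence of solutions via a penalty method. *J. Math. Anal. Appl.* **304**, 399–408 (2005)
4. Adler, R.J., Taylor, J.E.: *Random Fields and Geometry*. Springer, New York (2007)
5. Bogachev, V.I.: *Gaussian Measures*. American Mathematical Society, Providence (1998)
6. Burton, R.M., Keane, M.: Density and uniqueness in percolation. *Commun. Math. Phys.* **121**, 501–505 (1989)
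7. Gaumont, D., Kamburova, D., Revalski, J.P.: Generic variational principles for supinf problems with constraints. arXiv:2609.28289 (2026)
8. Hu, X., Miller, J., Peres, Y.: Thick points of the Gaussian free field. *Ann. Probab.* **38**, 896–926 (2010)
9. Kim, J., Pollard, D.: Cube root asymptotics. *Ann. Stat.* **18**, 191–219 (1990)
10. Lucchetti, R., Mignanego, F., Pieri, G.: Existence theorems of equilibrium points in Stackelberg games with constraints. *Optimization* **18**, 857–866 (1987)
11. Millar, P.W.: Zero-one laws and the minimum of a Markov process. *Trans. Am. Math. Soc.* **226**, 365–391 (1977)
12. Salas, D.: Introduction to bilevel optimization: a perspective from variational analysis. arXiv:2511.05793 (2025)
13. Sinai, Ya.G.: Statistics of shocks in solutions of inviscid Burgers equation. *Commun. Math. Phys.* **148**, 601–621 (1992)
14. Stein, M.L.: *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, New York (1999)
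15. Struwe, M.: The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.* **160**, 19–64 (1988)
16. von Stengel, B., Zamir, S.: Leadership games with convex strategy sets. *Games Econ. Behav.* **69**, 446–457 (2010)
17. Zheng, Y., Wan, Z., Jia, S., Wang, G.: A new method for strong-weak linear bilevel programming problem. *J. Ind. Manag. Optim.* **11**, 529–547 (2015)
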